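# The Price of a Few Hidden States in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation from a sequentially randomized trajectory of length $T$, in a partially observed Markov decision process (POMDP) with $N$ observed states and a bounded number of hidden states. We assume mixing and policy overlap, with no condition on observability, rank or distributional overlap. We determine the minimax mean-squared error, up to a factor $T^{o(1)}$, for every $N\ge(\log T)^6$. When $N=T^{o(1)}$, the hidden state costs nothing: the exponent is that of a fully observed process. As $N$ grows to $T$, the exponent falls continuously to that of an unrestricted POMDP, even if the hidden state is a single bit. Fully observed processes instead have a sharp threshold at $N\approx T$, above which the Markov property does not improve the exponent. These results answer two questions of Hu and Wager (2023). The main tool is a regularity lemma that lets us learn a substitute for regeneration times without recovering the hidden state.

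## 1 Introduction

Sequential experiments in mobile health and on online platforms record detailed information about their participants. An analyst may reasonably believe that these records capture almost all of the relevant state, and that what is missing is something as simple as whether a participant is currently engaged. Methods for Markov decision processes (MDPs) lose their guarantees once any part of the state is missing. Methods for general POMDPs remain valid, but make no use of the fact that so little is hidden.

Hu and Wager (2023) quantified the two extremes. Let $t_0$ be the mixing time, let $e^\zeta$ bound the ratio of target to behavior action probabilities, and put $\kappa=t_0\zeta$. They showed that the minimax mean-squared error for the long-run value of a policy is of order $T^{-2/(2+\kappa)}$ over all POMDPs. For MDPs that can reset to a known state at every step, it is of order $T^{-\min\{1,\,2/(1+\kappa)\}}$. They asked whether a bound on the number of hidden states changes the first rate (their Section 6), and whether the second rate extends to a wider class of MDPs (their Section 3.2).

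The answer to both questions depends on the size of the *observed* state space. Define

$$\kappa_*=\min\Big\{\kappa,\frac1{1+\kappa}\Big\},\qquad \Psi_T(u)=\max\Big\{\frac1T,\ \Big(\frac{(u\wedge1)^{\kappa_*}}{T}\Big)^{\frac{2}{2+\kappa}}\Big\}.\tag{1}$$

We show that with $N\ge(\log T)^6$ observed states and any fixed number $m\ge2$ of hidden states, the minimax risk is $T^{o(1)}\Psi_T(N/T)$. Together with our result for $m=1$, this gives risk $T^{-a+o(1)}$ with the following exponents $a$.

| Observed states | No hidden state | Fixed $m\ge2$ |
|---|---|---|
| $(\log T)^6\le N=T^{o(1)}$ | $\min\{1,\frac2{1+\kappa}\}$ | $\min\{1,\frac2{1+\kappa}\}$ |
| $N=T^\gamma$, $0<\gamma<1$ | $\min\{1,\frac2{1+\kappa}\}$ | $\min\{1,\frac{2+2(1-\gamma)\kappa_*}{2+\kappa}\}$ |
| $N=T^\gamma$, $\gamma>1$ | $\frac2{2+\kappa}$ | $\frac2{2+\kappa}$ |

Thus a small hidden state changes the exponent only in the middle row. Section 2 proves the upper bound. Section 3 proves the matching lower bound and treats MDPs.

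### 1.1 Modeling Observed and Hidden States

At times $t=1,\dots,T$ we observe a state $X_t\in\mathcal X$, an action $W_t$ from a finite set, and an outcome $Y_t\in\mathbb R$. We use the single-trajectory setting of Hu and Wager (2023), with outcomes rescaled.

**Model 1.** There are hidden variables $H_t\in\mathcal H$ such that, with $S_t=(X_t,H_t)$, the law of $(Y_t,S_{t+1})$ given the past is a time-invariant function of $(S_t,W_t)$. The set $\mathcal S=\mathcal X\times\mathcal H$ is finite, and $\mathbb E[Y_t^2\mid S_t,W_t]\le1$.

**Assumption 1** (sequential ignorability and overlap). Given the past and $S_t$, the action $W_t$ is drawn from a known distribution $\pi_0(\cdot\mid X_t)$. The target policy satisfies $\pi(\cdot\mid x)\le\lambda\,\pi_0(\cdot\mid x)$ for all $x$, where $\lambda=e^\zeta>1$.

**Assumption 2** (mixing). The transition matrices $P$ and $P_0$ of $S_t$ under $\pi$ and $\pi_0$ both contract total variation distance by a factor $\rho=e^{-1/t_0}$. The trajectory starts from the stationary law $\mu$ of $P_0$.

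**Definition 1.** Let $r(s)=\mathbb E_\pi[Y_t\mid S_t=s]$. The value $V$ is the mean of $r$ under the stationary law of $P$. The minimax risk is

$$\mathcal R_T(N,m)=\sup_{\mathcal X,\pi,\pi_0}\ \inf_{\widehat V}\ \sup_I\ \mathbb E^I\big[(\widehat V-V(I))^2\big].$$

Here $|\mathcal X|\le N$, the policies satisfy Assumption 1, and $I$ ranges over instances of Model 1 that satisfy Assumption 2 and have $|\mathcal H|\le m$.

The risk is nondecreasing in $N$ and $m$. We often use the identity $\lambda=\rho^{-\kappa}$. Constants $c,C>0$ depend only on $t_0$ and $\zeta$, which are known. Measures are row vectors, $\circ$ is the entrywise product, and inequalities between arrays are entrywise. We write $s_L(J)$ for the $L$-th largest singular value of $J$, taken to be zero if $L$ exceeds the dimension.

### 1.2 Related Work

In MDPs, parametric rates are available under distributional overlap together with conditions on nuisance functions (Liao, Klasnja and Murphy, 2021; Kallus and Uehara, 2022). Mehrabi and Wager (2024) weaken the overlap condition. Their truncated doubly robust estimator attains the MDP rate of Hu and Wager, provided that the $Q$-function and the stationary density ratio are estimated accurately enough. Theorem 3.4 shows that, up to logarithmic factors, no such proviso is needed below $N\approx T$, and that some further assumption is necessary above it. Our MDP estimator adapts marginalized importance sampling (Xie, Ma and Wang, 2019) to excursions between frequently visited states.

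In POMDPs, Uehara et al. (2023) and Zhang and Jiang (2025) obtain guarantees from coverage conditions and from assumptions that future observations reveal the hidden state. Jajoo (2026) and Luo et al. (2026) show limits of such conditions under history-dependent logging. Kwon et al. (2024) treat a small hidden variable that stays fixed within each episode. Here the hidden state may evolve, respond to treatment and be unidentifiable.

Several of our tools have older roots. Splitting a Doeblin kernel into a contracting part and an essentially compact part goes back to Yosida and Kakutani (1941); our task is to learn such a split from observed coordinates. Lemma 2.2 is in the spirit of weak regularity (Frieze and Kannan, 1999) and its minimax proof (Trevisan, Tulsiani and Vadhan, 2009). Its second half adapts the squaring of a spectral embedding used to bound threshold rank by Buhai et al. (2025) and Anderson et al. (2025), following Barak, Raghavendra and Steurer (2011). Our lower bounds combine the ladder chain of Hu and Wager with a random relabeling of states, a device also used by Foster et al. (2022).

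## 2 Off-Policy Evaluation via Marked History Weighting

Importance weighting over $j$ steps has bias $\rho^j$ and variance $\lambda^j/T$. If resets are visible, only the fraction $\rho^j$ of paths without a reset needs long weights, and the variance falls to $(\lambda\rho)^j/T$. In our setting there may be no observable event that resets the system.

We instead learn a set of observed transitions, which we call *marked*. From any state, the next transition is marked with probability at most about $\rho$. An unmarked transition need not erase the past, but it transmits only $o(\log T)$ dimensions of information about it. A relation of Cayley–Hamilton type then expresses the contribution of paths with many unmarked steps through paths with few, and the latter can be weighted cheaply. The marks have about $N$ degrees of freedom, so we can learn them except on a set of probability about $N/T$. This exceptional set produces the rate (1).

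**Theorem 2.1.** *For every $\epsilon>0$ there is $T_0=T_0(\epsilon,t_0,\zeta)$ such that, for all $T\ge T_0$, $N\ge1$ and $m\le(\log T)^{1/8}$,*

$$\mathcal R_T(N,m)\le T^{\epsilon}\,\Psi_T(N/T).$$

### 2.1 Proof of Theorem 2.1

Proofs of the lemmas are in the supplement. Assumptions 1 and 2 give

$$P\le\lambda P_0,\qquad \mu P^j\le\lambda^j\mu,\qquad \|P^jr-V\|_\infty\le2\rho^j.\tag{2}$$

Comparing $P(s,\cdot)$ with $\mu P$ also gives, for all $s\in\mathcal S$ and $U\subseteq\mathcal X$,

$$P(s,U\times\mathcal H)\le\rho+\lambda\,\mu(U\times\mathcal H).\tag{3}$$

**Independent windows.** Let $k=\lceil t_0\log T\rceil$. Extract order $T/k$ windows of $k+1$ periods each, separated by gaps of $3k$ periods. Since $\rho^{3k}\le T^{-3}$, their joint law is within $T^{-2}$ in total variation of that of independent stationary windows. We clip all estimators to $[-1,1]$, so treating the windows as independent changes the risk by at most $4T^{-2}$.

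Index time within a window by $0,\dots,k$, and let $\omega_j=\prod_{t=0}^j\pi(W_t\mid X_t)/\pi_0(W_t\mid X_t)$. For any initial law and any event $E$ determined by $X_0,\dots,X_j$, a change of measure gives

$$\mathbb E_{\pi_0}[\omega_j1_EY_j]=\mathbb E_\pi[1_E\,r(S_j)],\qquad \mathbb E_{\pi_0}[(\omega_j1_EY_j)^2]\le\lambda^{j+1}\,\mathbb P_\pi(E).\tag{4}$$

The same holds with $Y_j$ and $r$ replaced by $1$. Averaging $\omega_jY_j$ with $j=\lceil t_0\log T/(2+\kappa)\rceil$ recovers the bound of Hu and Wager up to a logarithm:

$$\mathcal R_T(N,m)\le C\,T^{-2/(2+\kappa)}\log T\qquad\text{for all }N,m.\tag{5}$$

Fix $0<\eta<\min\{t_0,1/t_0\}/10$. Write $f\lessapprox f'$ if $f\le T^{C\sqrt\eta}f'$ for all $T$ beyond a threshold depending only on $\eta,t_0,\zeta$. All $o(1)$ terms are for fixed $\eta$, uniformly in $N$ and the instance. It suffices to prove $\mathcal R_T(N,m)\lessapprox\Psi_T(N/T)$.

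By (5), we may assume $N\le T^{1-2\eta}$. By adding unreachable copies of a hidden value, we may assume $|\mathcal H|=m=\lfloor(\log T)^{1/8}\rfloor$. Set

$$u=T^{2\eta}\frac NT,\qquad n=\lceil\eta\log T\rceil,\qquad \delta=(\log T)^{-0.9},\qquad L=\lceil2/\delta\rceil,$$

$$y_1=e^{2/\eta},\qquad z_1=e^{-5\eta}\rho^{-1/2}>1,\qquad \sigma=\frac{1-e^{-\eta}}{2y_1z_1}.$$

**Learning the marks.** A set $\mathcal E\subseteq\mathcal X^2$ of marked transitions splits $P=A+B$, where $A(s,s')=P(s,s')1\{(x,x')\in\mathcal E\}$. For a function $\chi$ on $\mathcal S$, we write $\chi A$ for the matrix with entries $\chi(s)A(s,s')$.

**Definition 2.** The set $\mathcal E$ is *valid* for an instance if the following hold.

- **(V1)** $A\mathbf 1\le e^\eta\rho$.
- **(V2)** There are $\chi:\mathcal S\to[0,1]$ and positive weights $w$ on $\mathcal S$ with $\mu(1-\chi)\le u$, $\sum_sw(s)\le T$ and $\sum_s\mu(s)^2/w(s)\le T$, such that, as operators on $L^2(w)$,

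$$\|\chi A\|\le e^{4\eta}\sqrt\rho,\qquad\|\chi B\|\le2/\sqrt\eta,\qquad s_L(\chi B)\le\sigma.$$

The function $\chi$ discards the exceptional states. Neither $\chi$ nor $w$ has to be estimated.

Given a probability vector $\bar\nu$ on $\mathcal S$, let $\mathcal G$ be the compact set of arrays $g:\mathcal S^2\to[0,1]$ such that

$$g(s,s')=\langle \mathbf a_s,\mathbf b_{s'}\rangle\ \text{ for some vectors of norm at most }1,\qquad\max_s\sum_{s'}\bar\nu(s')g(s,s')^2\le\delta.\tag{6}$$

The first condition makes $\mathcal G$ learnable from about $N$ samples. The second, through (3), will give (V1).

**Lemma 2.2.** *Let $g\mapsto J_g$ be a continuous map from $\mathcal G$ to nonnegative $\mathcal S\times\mathcal S$ matrices. Suppose that $\|J_g\circ g\|\le c_0$ in Euclidean operator norm for every $g\in\mathcal G$. Then some $J=J_{g^*}$ satisfies*

$$\sup_{g\in\mathcal G}\|J\circ g\|\le2c_0\qquad\text{and}\qquad s_L(J)\le\sqrt{8c_0\|J\|}.$$

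We apply this lemma twice: to show that a certain empirical criterion can be met, and to show that marks meeting it are valid. The result is the following.

**Lemma 2.3.** *From half of the windows one can construct a set $\widehat{\mathcal E}$ that is valid for the true instance with probability at least $1-2/T$, for all large $T$.*

**The estimator.** By a *word* we mean a string $\mathsf v$ in the letters $A,B$, of length $|\mathsf v|\le k$, with at most $n$ letters $B$. Let $P_{\mathsf v}$ be the corresponding matrix product. The number of words is at most $(k+1)(ek/n)^n\lessapprox1$. Under (V1),

$$\mu P_{\mathsf v}\mathbf 1\le(e^\eta\rho)^{|\mathsf v|-n}\lessapprox\rho^{|\mathsf v|}.\tag{7}$$

For $|\mathsf v|+\ell\le k$, define

$$\theta(\mathsf v,\ell)=\mu P_{\mathsf v}P^\ell r,\qquad\operatorname{se}(j,\ell)=\sqrt{\frac{(\lambda\rho)^j\lambda^\ell}{T}},\qquad\|\theta\|_{\rm se}=\max_{\mathsf v,\ell}\frac{|\theta(\mathsf v,\ell)|}{\operatorname{se}(|\mathsf v|,\ell)}.$$

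On the remaining windows, let $\widehat\theta(\mathsf v,\ell)$ be the average of $\omega_j1_EY_j$. Here $j=|\mathsf v|+\ell$, and $E$ is the event that the first $|\mathsf v|$ transitions are marked by $\widehat{\mathcal E}$ according to the pattern $\mathsf v$. By (4), (7) and the count of words, whenever $\widehat{\mathcal E}$ is valid for the true instance $I$,

$$\mathbb E\big[\|\widehat\theta-\theta^I\|_{\rm se}^2\,\big|\,\widehat{\mathcal E}\big]\lessapprox1.\tag{8}$$

Among all instances $I'$ for which $\widehat{\mathcal E}$ is valid, choose $\widehat I$ to minimize $\|\widehat\theta-\theta^{I'}\|_{\rm se}$ to within $1$. Report $\widehat V=V(\widehat I)$, or zero if there is no such instance. The choice can be made measurably by using a countable dense set of the attainable vectors $\theta^{I'}$.

**Extrapolation.** It remains to show that $\theta$ determines $V$ stably. Let $K(z)=z(I-zA)^{-1}B$, and define the real number $j_0\ge0$ by

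$$u\lambda^{j_0}=\rho^{j_0}=u^{1/(1+\kappa)}.$$

**Lemma 2.4.** *Suppose $\mathcal E$ is valid for two instances. There is a function $q(z,y)=\sum_{i=0}^n\Delta_i(z)y^{n-i}$, common to both, such that:*

1. *each $\Delta_i$ is analytic and bounded by $T^{o(1)}$ on $|z|\le z_1$;*
2. *$|q(z,1)|\ge T^{-o(1)}$ on $|z|\le e^{-\eta}$;*
3. *in each instance, the coefficient $e_j$ of $z^j$ in $\mu\,q(z,K(z))$ satisfies $\|e_j\|_1\lessapprox u\lambda^{j\wedge j_0}$ for $j\le k$.*

**Lemma 2.5.** *If $\mathcal E$ is valid for $I$ and $I'$, then*

$$|V(I)-V(I')|\lessapprox\big(1+\|\theta^I-\theta^{I'}\|_{\rm se}\big)\sqrt{\Psi_T(u)}.$$

On the event of Lemma 2.3, we have $\|\theta^I-\theta^{\widehat I}\|_{\rm se}\le2\|\widehat\theta-\theta^I\|_{\rm se}+1$. Lemma 2.5 and (8) therefore give

$$\mathbb E[(\widehat V-V)^2]\lessapprox\Psi_T(u)+1/T\lessapprox\Psi_T(N/T).$$

Taking $\eta$ small proves the theorem. ∎

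## 3 Lower Bounds with One Hidden Bit

The hard instance of Hu and Wager hides a counter with order $\log T$ values. One hidden bit cannot store this counter. The observed state can store it, however, in an unknown code, with the bit recording whether the current observation is a codeword or noise. The code stays hidden as long as it is used somewhat fewer than $N$ times.

**Theorem 3.1.** *For all large $T$ and all $N\ge(\log T)^6$,*

$$\mathcal R_T(N,2)\ge c\,(\log T)^{-7}\,\Psi_T(N/T).$$

**Corollary 3.2.** *Uniformly over $N\ge(\log T)^6$ and $2\le m\le(\log T)^{1/8}$, we have $\mathcal R_T(N,m)=T^{o(1)}\Psi_T(N/T)$.*

**Remark 1.** The two terms in $\kappa_*$ correspond to two ways of using the code rarely. The system can enter the coded states with a small probability, or only after a long visible run of treatments. The first is harder exactly when $\kappa<(\sqrt5-1)/2$.

### 3.1 Proof of Theorem 3.1

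By monotonicity we may take $N\le T$. The bound $c/T$ already holds for estimating the mean of independent signs, so we consider the other term in (1).

Actions are binary. The target always treats, and the behavior policy treats with probability $p=1/\lambda=\rho^\kappa$. Fix integers $0\le v<Q$ and a number $0<\alpha\le\rho/(2Q)$. A level $D_t\in\{0,\dots,Q\}$ evolves as follows. Under treatment it moves from $0$ to $1$ with probability $\alpha$, and from $j$ to $j+1$ with probability $\rho$ for $1\le j<Q$. In every other case it moves to $0$.

Let $b=\lfloor N/(Q+1)\rfloor-1$. Take a pool of $M=(Q+1)b$ labels, and partition it uniformly at random into classes $\mathcal L_0,\dots,\mathcal L_Q$ of size $b$. The observed space consists of the pool and $v$ further symbols. Given the levels, observations are drawn independently:

- at a level $1\le j\le v$, $X_t$ is the $j$-th further symbol;
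- at a level $j>v$, $X_t$ is uniform on $\mathcal L_j$;
- at level $0$, $X_t$ is uniform on the whole pool.

Set $H_t=1\{D_t>0\}$. We call this the *hidden version*. In the *observed version*, $v=0$, level $0$ emits uniformly from $\mathcal L_0$, and there is no hidden state.

For each partition, the level is a function of the state; we assign level $0$ to unreachable states. Every transition leads to level $0$ with probability at least $1-\rho$, so Assumption 2 holds.

Outcomes are conditionally independent signs. Their mean is $0$ under the null and $1\{D_t=Q\}$ under the alternative. For every partition, the two values differ by the same amount $\Gamma\ge(1-\rho)\alpha\rho^Q$. Let $\mathrm{KL}$ be the divergence of the alternative law of the data from the null law, with both averaged over the partition.

**Lemma 3.3.** *Suppose $Q=O(\log T)$ and $T$ is large.*

*(a) In the hidden version, if $N\ge(\log T)^6$ and $T\alpha(\rho p)^v\le N/(\log T)^5$, then*

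$$\mathrm{KL}\le C\,T\alpha^{1+1\{v=0\}}\rho^{(2+\kappa)Q-v}+o(1).$$

*(b) In the observed version, if $N\ge T(\log T)^3$, then $\mathrm{KL}\le CT\rho^{(2+\kappa)Q}$.*

If $\mathrm{KL}\le1/2$, Pinsker's inequality and Le Cam's method show that every estimator has risk at least $\Gamma^2/16$ on some instance. Put $u_0=N/(T\log^5T)$, and take $C\ge1$ as in the lemma. We make two choices of parameters.

First, take $v=\lceil t_0\log(1/u_0)/(1+\kappa)\rceil$, so that $(\rho p)^v\le u_0$. Let $Q$ be the least integer with $CT\rho^{(2+\kappa)Q-v}\le1/4$, and let $\alpha=\rho/(2Q)$. We have $Q>v$, because $T\rho^{(1+\kappa)v}\asymp Tu_0\to\infty$. Then $\mathrm{KL}\le1/2$ and

$$\Gamma\ge\frac c{\log T}\Big(\frac{u_0^{1/(1+\kappa)}}T\Big)^{1/(2+\kappa)}.$$

Second, if $Tu_0^2\ge1$, take $v=0$ and $\alpha=u_0$. Let $Q$ be the least integer with $CTu_0^2\rho^{(2+\kappa)Q}\le1/4$. Then $\mathrm{KL}\le1/2$ and

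$$\Gamma\ge c\,u_0(Tu_0^2)^{-1/(2+\kappa)}=c\,(u_0^\kappa/T)^{1/(2+\kappa)}.$$

If $Tu_0^2<1$, this last expression is below $cT^{-1/2}$ and is covered by the parametric bound.

Together these give $\mathcal R_T(N,2)\ge c\,\Psi_T(u_0)/\log^2T$. Since $2\kappa_*/(2+\kappa)\le1$, we have $\Psi_T(u_0)\ge\Psi_T(N/T)/\log^5T$. ∎

### 3.2 Comparison with Fully Observed Processes

Without a hidden state, pieces of trajectory can be joined at any state that is visited often. The size of the state space then has no effect on the exponent until repeat visits become rare.

**Theorem 3.4.** *Let $a=\min\{1,2/(1+\kappa)\}$. For all large $T$:*

*(a) If $C\log T\le N\le T/(\log T)^{10}$, then*

$$cT^{-a}\le\mathcal R_T(N,1)\le CT^{-a}(\log T)^{10}.$$

*The upper bound is attained in polynomial time.*

*(b) If $N\ge T(\log T)^3$, then*

$$cT^{-2/(2+\kappa)}(\log T)^{-2}\le\mathcal R_T(N,1)\le CT^{-2/(2+\kappa)}\log T.$$

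Part (a) extends the MDP rate of Hu and Wager to all mixing MDPs with up to almost $T$ states. Part (b) shows that it cannot be extended much further. Under mixing and policy overlap alone, the class of all MDPs has the same minimax exponent as the class of all POMDPs.

## 4 Discussion

The cost of partial observation depends on the observed and hidden state spaces jointly. A bounded hidden state matters for the exponent only when the observed space is large enough to carry memory that the analyst cannot detect. For $N=T^\gamma$ with $\gamma>0$ and fixed $m\ge2$, a nearly parametric rate is possible exactly when

$$\gamma\le\min\Big\{\frac12,\ 1-\frac{\kappa(1+\kappa)}2\Big\}.$$

Our results identify exponents, and leave a factor $T^{o(1)}$ undetermined. The estimator of Theorem 2.1 uses exhaustive search and is not intended for practice; we do not know whether its rate can be attained in polynomial time. We also do not know how the rate changes between $m=(\log T)^{1/8}$ and $m$ of order $\log T$, where the lower bound of Hu and Wager applies with no covariates.

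---

# Supplemental Materials

We use the following form of Schur's test. If $G\ge0$, and positive $\phi,\bar\mu$ satisfy $G\phi\le c_1\phi$ and $\bar\mu G\le c_2\bar\mu$, then

$$\|G\|_{L^2(\bar\mu/\phi)}\le\sqrt{c_1c_2}.\tag{S1}$$

To see this, integrate $|Gf|^2\le(G\phi)\,G(|f|^2/\phi)$ against $\bar\mu/\phi$.

## A Proof of Theorem 3.4

### A.1 The lower bounds and part (b)

For (b), the upper bound is (5). For the lower bound, use the observed version with $\alpha=\rho/(2Q)$ and the least $Q$ such that $CT\rho^{(2+\kappa)Q}\le1/2$. Then $\Gamma\ge cT^{-1/(2+\kappa)}/\log T$, and Lemma 3.3(b) applies.

The lower bound in (a) is due to Hu and Wager. In our notation, take $X_t=D_t$ and $\alpha=\rho$. The divergence is at most $T\,\mathbb P_{\pi_0}(D_t=Q)\le T\rho^{(1+\kappa)Q}$, and $\Gamma\ge c\rho^Q$. A choice $Q=O(\log T)$ gives risk at least $cT^{-2/(1+\kappa)}$, and the bound $c/T$ always holds.

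### A.2 The upper bound in part (a)

We work on the support of $\mu$, which is closed under $P$. Divide the windows into $k+2$ batches of size $T'\asymp T/k^2$. Let $\widehat\mu$ be the empirical law of $X_0$ in batch $0$, and put

$$\mathcal F=\{x:\widehat\mu(x)\ge1/(kN)\},\qquad\nu=\widehat\mu(\cdot\mid\mathcal F).$$

Since $T'/(kN)\ge c\log^7T$, Chernoff bounds show that the following hold with probability $1-O(1/T)$:

- $\widehat\mu\le2\mu$ on $\mathcal F$, and $\mu\le2/(kN)$ off $\mathcal F$;
- every other batch has at least $T'\mu(x)/2$ windows starting at each $x\in\mathcal F$.

Condition on batch $0$ and on all starting states, and assume this event. Then $\nu\le4\mu$.

Split $P=A+B$, where $B$ contains the transitions into $\mathcal F$. By (3), $A\mathbf 1\le\rho+2\lambda/k$, so $A^j\mathbf 1\le C\rho^j$ for $j\le k$. On $\mathcal F$, define

$$K(z)=\sum_{j=1}^kz^jA^{j-1}B,\qquad R(z)=\sum_{j=0}^kz^jA^jr,\qquad f(z)=\sum_{i=0}^k\nu K(z)^iR(z).$$

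Let $k_1=\lceil t_0\log T/\max\{2,1+\kappa\}\rceil$. Decomposing paths at their visits to $\mathcal F$ shows that the coefficient of $z^{k_1}$ in $f$ is $\nu P^{k_1}r$. This is within $2\rho^{k_1}$ of $V$.

In a window, let $\tau$ be the first positive time in $\mathcal F$. For $1\le i\le k$, let row $x$ of $\widehat K_i$ be the average of $z^\tau\omega_\tau1\{\tau\le k,X_\tau=\cdot\}$ over the windows of batch $i$ that start at $x$. In the last batch, define $\widehat R(x)$ likewise from $\sum_{j=0}^kz^j\omega_j1\{\tau>j\}Y_j$. By (4), these estimate $K$ and $R$ without bias. Put

$$\widehat\nu_i=\nu\widehat K_1\cdots\widehat K_i,\qquad \widehat f=\sum_{i=0}^k\widehat\nu_i\widehat R.$$

Our estimator is the coefficient of $z^{k_1}$ in $\widehat f$, which can be computed in polynomial time.

Fix $z$ with $|z|=z_0=e^{-1/k}(1\vee\lambda\rho)^{-1/2}$. For row vectors, write $\|\xi\|_*^2=\sum_x|\xi(x)|^2/\mu(x)$. The matrix $|P^j-P^{j-1}|$ has row sums at most $2\rho^{j-1}$, and $\mu|P^j-P^{j-1}|\le2\lambda^j\mu$. By (S1) and telescoping,

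$$\|P^j\|_{L^2(\mu)}\le C(j+1)(1\vee\lambda\rho)^{j/2}.$$

Since $|K^i|\le\sum_jz_0^jP^j$, every power of $K$ has norm at most $Ck^2$ with respect to $\|\cdot\|_*$.

By (4), a single window's weight in $\widehat K_i$ has second moment at most $Ck$, and its contribution to $\widehat R$ has second moment at most $Ck^2$. Different rows use independent windows. The martingale differences $\xi_i=\widehat\nu_{i-1}(\widehat K_i-K)$ therefore satisfy, for any fixed function $h$,

$$\mathbb E|\xi_ih|^2\le\frac{Ck}{T'}\|h\|_\infty^2\,\mathsf M,\qquad\mathbb E\|\xi_i\|_*^2\le\frac{Ck^2N}{T'}\,\mathsf M,\qquad\text{where }\mathsf M=\max_{i\le k}\mathbb E\|\widehat\nu_i\|_*^2.$$

The second bound uses $\mu\ge1/(2kN)$ on $\mathcal F$.

From $\widehat\nu_i=\nu K^i+\sum_{j\le i}\xi_jK^{i-j}$ and orthogonality, we get $\mathsf M\le Ck^4+Ck^9(N/T)\mathsf M$. Hence $\mathsf M\le Ck^4$ for large $T$. Finally,

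$$\widehat f-f=\sum_{i=0}^k\widehat\nu_i(\widehat R-R)+\sum_{i=1}^k\xi_i\sum_{j=0}^{k-i}K^jR.$$

Since $\|K^jR\|_\infty\le C$, each of the two terms has second moment at most $Ck^8/T'$. By Parseval's identity on $|z|=z_0$, the conditional variance of the estimator is at most $Ck^{10}(1\vee\lambda\rho)^{k_1}/T$. Both this and the squared bias are at most $Ck^{10}T^{-a}$. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 2.2

Let $\mathcal K$ be the set of triples $(a,b,G)$ such that $a,b$ are probability vectors on $\mathcal S$ with entries at least $1/(2|\mathcal S|)$, and $G(s,s')=\sqrt{a_sb_{s'}}\,g(s,s')$ for some $g\in\mathcal G$. This set is nonempty and compact, and $g$ is a continuous function of the triple.

It is also convex. Indeed, the mixture $(a,b,G)=\sum_ip_i(a^i,b^i,G^i)$ corresponds to

$$g(s,s')=\sum_i\sqrt{\alpha^i_s\beta^i_{s'}}\,g^i(s,s'),\qquad\alpha^i_s=\frac{p_ia_s^i}{a_s},\quad\beta^i_{s'}=\frac{p_ib^i_{s'}}{b_{s'}},$$

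where $\sum_i\alpha_s^i=\sum_i\beta^i_{s'}=1$. The vectors $\bigoplus_i\sqrt{\alpha_s^i}\,\mathbf a^i_s$ and $\bigoplus_i\sqrt{\beta_{s'}^i}\,\mathbf b^i_{s'}$ represent $g$ as in (6). By Cauchy–Schwarz, $g(s,s')^2\le\sum_i\alpha_s^i\,g^i(s,s')^2$, which gives the second condition in (6).

For $\mathsf t,\mathsf t'\in\mathcal K$, put $\varphi(\mathsf t,\mathsf t')=\sum_{s,s'}J_{g(\mathsf t)}(s,s')G'(s,s')$. This is continuous, and linear in $\mathsf t'$. The correspondence $\mathsf t\mapsto\arg\max_{\mathsf t'}\varphi(\mathsf t,\mathsf t')$ thus has a closed graph and nonempty convex values. By Kakutani's (1941) theorem it has a fixed point $\mathsf t^*$, and then

$$\varphi(\mathsf t^*,\mathsf t')\le\varphi(\mathsf t^*,\mathsf t^*)\le c_0\qquad\text{for all }\mathsf t'\in\mathcal K.$$

Let $J=J_{g(\mathsf t^*)}$. Given nonnegative unit vectors $f,f'$, take $a_s=(f_s^2+1/|\mathcal S|)/2$, and define $b$ from $f'$ in the same way. Then $f_sf'_{s'}\le2\sqrt{a_sb_{s'}}$, so $f^\top(J\circ g)f'\le2c_0$ for every $g\in\mathcal G$. This proves the first claim.

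For the second, assume $L\le|\mathcal S|$. Let $U_s,U'_{s'}\in\mathbb R^L$ be the rows of the matrices of the top $L$ left and right singular vectors of $J$. A hat will denote normalization to unit length, with $\hat0=0$.

The matrix $\Sigma=\sum_{s'}\bar\nu(s')\hat U'_{s'}\hat U_{s'}'^{\top}$ has trace at most $1$. The projection $\Pi$ onto its eigenspaces with eigenvalue at most $\delta$ therefore has rank at least $L-1/\delta\ge L/2$. Define

$$g(s,s')=\big\langle\widehat{\Pi U_s},\hat U'_{s'}\big\rangle^2.$$

This is an inner product of tensor squares, and $\sum_{s'}\bar\nu(s')g(s,s')\le\delta$. Hence $g\in\mathcal G$. By Cauchy–Schwarz,

$$\frac L2s_L(J)\le\sum_{s,s'}J(s,s')\langle\Pi U_s,U'_{s'}\rangle\le\sum_{s,s'}J(s,s')\sqrt{g(s,s')}\,|U_s|\,|U'_{s'}|\le L\sqrt{\|J\|\,\|J\circ g\|},$$

where we used $\sum_s|U_s|^2=\sum_{s'}|U'_{s'}|^2=L$. The first claim now gives the second. ∎

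### B.2 Proof of Lemma 2.3

Define

$$\Lambda=\Big(\frac{32}{\eta\sigma^2}\Big)^2,\qquad\Theta=\frac{\lambda(1+\Lambda)}\rho,\qquad k_0=\Big\lfloor\frac{\eta\log T}{\log\Theta}\Big\rfloor\le k,\qquad\xi=\frac\eta{2\Lambda}.$$

Choose $a>0$, independent of $T$, with $(2e^{-a\xi})^{k_0}\le1/T$ for large $T$. Put $\tau=\min\{\xi,e^{-a}/6\}\,m^{-5/2}$. Fix a continuous $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Divide the available windows into two equal batches.

**Step 1: the candidates.** Let $\nu$ be the empirical law of $X_0$ in the first batch. Its expected total variation distance from the true marginal is $O(\sqrt{Nk/T})=o(1)$. By the bounded differences inequality, the distance is $o(1)$ with probability at least $1-1/T$. Condition on such a batch, and define $\mathcal G$ using $\bar\nu(x,h)=\nu(x)/m$.

The set $\mathcal G$ has a $\tau$-net $\mathcal G_0\subseteq\mathcal G$ in the supremum norm with $\log|\mathcal G_0|\le NT^{o(1)}$. Indeed, by the Johnson–Lindenstrauss (1984) lemma, the $2|\mathcal S|$ vectors in (6) can be mapped into dimension $d=O(\tau^{-2}\log(2|\mathcal S|))$ while changing all inner products by at most $\tau/4$. Round the images to a $(\tau/20)$-net of the ball of radius $2$. Every $g$ is then within $\tau/2$ of one of $(C/\tau)^{2|\mathcal S|d}$ arrays. Keep one element of $\mathcal G$ near each array that is used.

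For $g\in\mathcal G$, put

$$\bar g(x,x')=\max_{h,h'}g\big((x,h),(x',h')\big),\qquad\mathcal E_g=\{\bar g>\tau\}.$$

The candidates are the sets $\mathcal E_g$ with $g\in\mathcal G_0$. By (6) and Markov's inequality, for every $x$,

$$\nu\{x':(x,x')\in\mathcal E_g\}\le m^2\delta/\tau^2=O(m^7\delta)=o(1).$$

By (3), every candidate satisfies (V1) for large $T$.

**Step 2: the selection rule.** For a window, let

$$Z(\mathcal E,g)=\sum_{t=1}^{k_0}1\{(X_{t-1},X_t)\notin\mathcal E\}\,\bar g(X_{t-1},X_t).$$

Choose the candidate $\widehat{\mathcal E}$ that minimizes the maximum, over $g\in\mathcal G_0$, of the frequency of $\{Z(\mathcal E,g)\ge\xi k_0\}$ in the second batch.

We first show that some candidate does well. Let $J(s,s')=\sqrt{\mu(s)/\mu(s')}\,P_0(s,s')$ on the support of $\mu$, and zero elsewhere. Then $\|J\|\le1$. Apply Lemma 2.2 to $J_g=J\circ\psi(g/\tau)$, for which $J_g\circ g\le3\tau J$. Let $\mathcal E^*$ be the candidate given by a net point within $\tau$ of the resulting $g^*$. Off $\mathcal E^*$ we have $g^*\le2\tau$, and so

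$$\|J\circ1_{(\mathcal E^*)^c}\circ g\|\le6\tau\qquad\text{for all }g\in\mathcal G.$$

For fixed $h,h'$, regard $m^{-1/2}g((x,h),(x',h'))$ as an array on $\mathcal S^2$ that depends only on $(x,x')$. It belongs to $\mathcal G$. Summing over $h,h'$ gives

$$\|J\circ1_{(\mathcal E^*)^c}\circ\bar g\|\le6\tau m^{5/2}\le e^{-a}.$$

Since $e^{at}\le1+e^at$ on $[0,1]$,

$$\mathbb E_{\pi_0}e^{aZ(\mathcal E^*,g)}\le\big\langle\sqrt\mu,\ (J+e^aJ\circ1_{(\mathcal E^*)^c}\circ\bar g)^{k_0}\sqrt\mu\big\rangle\le2^{k_0}.$$

Hence $\mathbb P_{\pi_0}(Z(\mathcal E^*,g)\ge\xi k_0)\le1/T$ for every $g$.

The selection rule involves at most $|\mathcal G_0|^2$ events. By multiplicative Chernoff bounds, with probability at least $1-1/T$, their frequencies $\hat p$ and probabilities $p$ all satisfy

$$\hat p\le2p+NT^{-1+o(1)},\qquad p\le2\hat p+NT^{-1+o(1)}.$$

Compare $\widehat{\mathcal E}$ with $\mathcal E^*$, and pass from $\mathcal G_0$ to $\mathcal G$ using $\tau\le\xi$. For large $T$ this gives

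$$\sup_{g\in\mathcal G}\ \mathbb P_{\pi_0}\big(Z(\widehat{\mathcal E},g)\ge2\xi k_0\big)\le T^\eta N/T.\tag{S2}$$

**Step 3: (V1) and (S2) imply (V2).** Split $P=A+B$ using $\widehat{\mathcal E}$. For $g\in\mathcal G$, let

$$M_g=\frac{A}{e^\eta\rho}+\eta\,B\circ(1+\Lambda g).$$

Then $M_0\mathbf 1\le1+\eta$, $M_g\le\Theta P_0$, and $M_g=M_0\circ(1+\Lambda1_{\widehat{\mathcal E}^c}\,g)$.

Expand $M_g^{k_0}\mathbf 1$ as a sum over paths. A path with $Z(\widehat{\mathcal E},g)<2\xi k_0$ has at most $e^{\eta k_0}$ times its weight under $M_0$. Therefore

$$M_g^{k_0}\mathbf 1(s)\le e^{2\eta k_0}+\Theta^{k_0}\,\mathbb P_{\pi_0}\big(Z(\widehat{\mathcal E},g)\ge2\xi k_0\mid S_0=s\big).$$

Put $\chi_g=\psi(e^{-2\eta k_0}M_g^{k_0}\mathbf 1)$. Wherever $\chi_g<1$, the last term above exceeds $1$. By (S2) and $\Theta^{k_0}\le T^\eta$, we obtain $\mu(1-\chi_g)\le u$.

Moreover, $(\chi_gM_g)^{k_0}\mathbf 1\le\chi_gM_g^{k_0}\mathbf 1\le3e^{2\eta k_0}$. For large $T$, the series

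$$\phi_g=\sum_{j\ge0}e^{-3\eta j}(\chi_gM_g)^j\mathbf 1$$

therefore converges uniformly in $g$. It is continuous in $g$, and satisfies

$$1\le\phi_g\le2k_0\Theta^{k_0}\le T,\qquad \chi_gM_g\phi_g\le e^{3\eta}\phi_g.$$

With $\upsilon$ uniform on $\mathcal S$, let $\bar\mu=\sum_{j\ge0}e^{-3\eta j}(\mu+\upsilon)P^j$. This measure is positive, dominates $\mu$, and satisfies $\bar\mu P\le e^{3\eta}\bar\mu$. The weights $w_g=\bar\mu/\phi_g$ thus satisfy both sum conditions in (V2) for large $T$. By (S1), on $L^2(w_g)$,

$$\|\chi_gA\|\le e^{4\eta}\sqrt\rho,\qquad\|\chi_gB\|\le\frac2{\sqrt\eta},\qquad\|(\chi_gB)\circ g\|\le\frac2{\sqrt{\eta\Lambda}}.$$

Now apply Lemma 2.2 to the continuous family

$$J_g(s,s')=\sqrt{w_g(s)/w_g(s')}\;\chi_g(s)B(s,s').$$

For some $g$, it gives $s_L(\chi_gB)\le\sqrt{32}\,\eta^{-1/2}\Lambda^{-1/4}=\sigma$ on $L^2(w_g)$. This proves (V2). ∎

### B.3 Proof of Lemma 2.4

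Work first in one instance, on the complex space $L^2(w)$. Write $\chi B=F+E$ with $\operatorname{rank}F<L$, $\|F\|\le2/\sqrt\eta$ and $\|E\|\le\sigma$. Let

$$G(z)=z(I-z\chi A)^{-1},\qquad \widetilde K=G\chi B.$$

On the bidisc $|z|\le z_1$, $|y|\le y_1$, we have $\|G\|\le z_1/(1-e^{-\eta})$, and hence $\|yGE\|\le1/2$. We can therefore factor

$$I-y\widetilde K=(I-yGE)(I-\Phi),\qquad\Phi=(I-yGE)^{-1}yGF.$$

The matrix $\Phi$ is analytic, has rank less than $L$, and has norm at most a constant $C_\eta$. So fewer than $L$ singular values of $I-\Phi$ exceed $1$. It follows that

$$d=\det(I-\Phi)\qquad\text{and}\qquad U=\operatorname{adj}(I-\Phi)\,(I-yGE)^{-1}$$

are analytic and bounded by $2(1+C_\eta)^L=T^{o(1)}$ on the bidisc. They satisfy $U(I-y\widetilde K)=d\cdot I$.

Let $d'$ be the corresponding determinant for the second instance. Expand $\Delta=dd'=\sum_{i\ge0}\Delta_i(z)y^i$. Cauchy's estimate gives $|\Delta_i|\le T^{o(1)}y_1^{-i}$, which proves part 1.

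For $|z|<1$, the matrix $I-\widetilde K=(I-z\chi A)^{-1}(I-z\chi P)$ is invertible, because $\chi P$ is substochastic. Thus $\Delta(z,1)$ has no zeros in the open unit disc, and $\Delta(0,1)=1$.

Let $\bar\Delta=T^{o(1)}$ be the supremum of $|\Delta(z,1)|$ on that disc. The function $\log(\bar\Delta/|\Delta(z,1)|)$ is nonnegative and harmonic. By Harnack's inequality, it is at most $2\log\bar\Delta/(1-e^{-\eta})=o(\log T)$ on $|z|\le e^{-\eta}$. Since $y_1^{-n}\le T^{-2}$, we also have $|q(z,1)-\Delta(z,1)|\le T^{-2+o(1)}$. This proves part 2.

For part 3, note that $q(z,\widetilde K)$ is the coefficient of $y^n$ in $\Delta\,(I-y\widetilde K)^{-1}=d'U$. Its norm is therefore at most $T^{-2+o(1)}$. The sum conditions in (V2) give $\|\mu O\|_1\le T\|O\|$ for every matrix $O$. By Cauchy's estimate in $z$, the coefficients $\tilde e_j$ of $\mu q(z,\widetilde K)$ satisfy $\|\tilde e_j\|_1\le T^{-1+o(1)}\le u$.

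It remains to remove $\chi$. The power $K^i$ is the sum of $z^{|\mathsf v|}P_{\mathsf v}$ over strings that have exactly $i$ letters $B$ and end in $B$, with only the empty string for $i=0$. Hence, for $j\le k$,

$$e_j=\sum_{|\mathsf v|\le j}\beta_{j,\mathsf v}\,\mu P_{\mathsf v},\qquad|\beta_{j,\mathsf v}|\le T^{o(1)}z_1^{-(j-|\mathsf v|)}\lessapprox\rho^{(j-|\mathsf v|)/2}.\tag{S3}$$

The coefficients $\beta_{j,\mathsf v}$ are the same in both instances. The same expansion holds for $\tilde e_j$, with $P_{\mathsf v}$ replaced by the product $\widetilde P_{\mathsf v}$ formed from $\chi A$ and $\chi B$.

For $|\mathsf v|=i$, the measure $\mu P_{\mathsf v}-\mu\widetilde P_{\mathsf v}$ is nonnegative. By (2), its mass is at most $\sum_{t<i}\mu P^t(1-\chi)\le i\lambda^iu$. By (7), its mass is also $\lessapprox\rho^i$. Therefore

$$\|e_j-\tilde e_j\|_1\lessapprox\max_{i\le j}\min\{u\lambda^i,\rho^i\}\le u\lambda^{j\wedge j_0}.$$

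The argument for the second instance is identical. ∎

### B.4 Proof of Lemma 2.5

Write $\nabla[\cdot]$ for the difference of a quantity between the two instances. Put $\Xi=1+\|\nabla\theta\|_{\rm se}$ and $\varepsilon=\sqrt{\Psi_T(u)}$. With $q$ from Lemma 2.4, let

$$f(z)=\sum_{j\ge0}z^j\mu P^jr,\qquad q_1(z,y)=\frac{q(z,1)-q(z,y)}{1-y}.$$

Since $(I-zP)^{-1}=(I-K)^{-1}(I-zA)^{-1}$, we have the power series identity

$$q(z,1)f(z)=\mu\,q_1(z,K)(I-zA)^{-1}r+\sum_{j,\ell\ge0}z^{j+\ell}e_jP^\ell r.\tag{S4}$$

We will show that each coefficient of degree at most $k$ on the right differs between the instances by $\lessapprox\Xi\varepsilon$. This suffices. By part 2 of Lemma 2.4, the coefficients of $1/q(z,1)$ up to degree $k$ are at most $T^{o(1)}e^{\eta k}\lessapprox1$. It will follow that $|\nabla[\mu P^kr]|\lessapprox\Xi\varepsilon$, and $|\mu P^kr-V|\le2/T$ in each instance.

**The first term.** Its coefficients are linear combinations of the $\theta(\mathsf v,0)$, with common weights of size $\lessapprox1$. For $|\mathsf v|=i$, (7) gives

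$$|\nabla\theta(\mathsf v,0)|\lessapprox\Xi\min\{\operatorname{se}(i,0),\rho^i\}.$$

If $\kappa\le1$, the minimum is at most $T^{-1/2}\le\varepsilon$. If $\kappa>1$, then $\operatorname{se}(i,0)^2\rho^{i(\kappa-1)}=1/T$. The minimum is then at most $T^{-1/(1+\kappa)}=\sqrt{\Psi_T(1/T)}\le\varepsilon$.

**The second term.** Let $r_0=r$ and $r_\ell=P^\ell r-P^{\ell-1}r$, so that $\|r_\ell\|_\infty\le C\rho^\ell$. By telescoping, it suffices to bound $\nabla[e_jr_\ell]$ for $j+\ell\le k$. We use two inequalities:

$$|\nabla[\mu P_{\mathsf v}r_\ell]|\le2\Xi\operatorname{se}(|\mathsf v|,\ell),\qquad \min\{\operatorname{se}(i,\ell),\,x\rho^\ell\}\le\Big(\frac{(\lambda\rho)^ix^\kappa}T\Big)^{1/(2+\kappa)}.\tag{S5}$$

The second holds for all $x>0$. It bounds the minimum by a weighted geometric mean and uses $\lambda\rho^\kappa=1$.

Split the sum (S3) into words longer than $j_0$ and the rest. For a word of length $i>j_0$, use (7) and (S5) with $x=\rho^i$. Its contribution is

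$$\lessapprox\Xi\,(\rho^i/T)^{1/(2+\kappa)}\le\Xi\,\big(u^{1/(1+\kappa)}/T\big)^{1/(2+\kappa)}\le\Xi\varepsilon.$$

Let $e_j^-$ be the sum over the remaining words, and put $i=j\wedge j_0$. Long words occur only if $j>j_0$, and their total mass is then $\lessapprox\rho^{j_0}=u\lambda^{j_0}$. Part 3 of Lemma 2.4 therefore gives $\|e_j^-\|_1\lessapprox u\lambda^i$ in both instances, and so

$$|\nabla[e_j^-r_\ell]|\lessapprox u\lambda^i\rho^\ell.$$

On the other hand, (S3) and (S5) give

$$|\nabla[e_j^-r_\ell]|\lessapprox\Xi\max_{i'\le i}\rho^{(i-i')/2}\operatorname{se}(i',\ell)\le\Xi\operatorname{se}(i,\ell).$$

Combining these two bounds by (S5),

$$|\nabla[e_j^-r_\ell]|\lessapprox\Xi\Big(\frac{(\lambda\rho)^i(u\lambda^i)^\kappa}T\Big)^{1/(2+\kappa)}.$$

The numerator is log-linear in $i\in[0,j_0]$. It equals $u^\kappa$ at $i=0$ and $u^{1/(1+\kappa)}$ at $i=j_0$. It is therefore at most $u^{\kappa_*}$, and the right side is at most $\Xi\varepsilon$. ∎

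### B.5 Proof of Lemma 3.3

Extend the stationary process to times $1-Q,\dots,T+1$. All probabilities below are under the alternative, averaged over the partition.

For each $t$, call $\{t-Q+1,\dots,t\}$ the *block*. Let $\mathcal F_t$ be generated by all observed states, all actions, the outcomes before $t$, and all levels outside the block. Put $\Pi_t=\mathbb P(D_t=Q\mid\mathcal F_t)=\mathbb E[Y_t\mid\mathcal F_t]$.

Observed states and actions have the same law under both hypotheses. Under the null, outcomes are fair signs independent of them. A sign with mean $x$ has divergence at most $x^2$ from a fair sign. The chain rule and Jensen's inequality now give

$$\mathrm{KL}\le\sum_{t=1}^T\mathbb E\,\Pi_t^2=\sum_{t=1}^T\mathbb E[\Pi_t1\{D_t=Q\}],\qquad\mathbb P(D_t=Q)\le C\alpha(\rho p)^Q.\tag{S6}$$

Work on the event $D_t=Q$. Then $D_{t-Q}=D_{t+1}=0$, and the actions at times $t-Q,\dots,t-1$ are all treatments.

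Let $\mathsf h_i$ be the hypothesis that the levels in the block are $1,\dots,i,0,\dots,0$. For any $i$, $\Pi_t$ is at most the posterior odds of $\mathsf h_Q$ against $\mathsf h_i$. Given the actions and the outside levels, the prior odds are at most $C\rho^{Q-i}$ for $i\ge1$, and at most $C\alpha\rho^Q$ for $i=0$. This uses $(1-\alpha)^{Q+1}\ge1/4$. Outcomes before $t$ have the same likelihood under every $\mathsf h_i$, so only the labels remain to be compared.

Call a label *exposed* if it was emitted outside the block by a level that draws from a single class. Given the outside levels and labels, the partition is uniform among those that classify the exposed labels correctly.

Reveal the block's labels in order. Suppose that, under the hypothesis considered, $n'$ labels have a known class so far, and $n_j'$ of them are in class $j$. A draw from $\mathcal L_j$ equals a given known member with probability $(Q+1)/M$. It equals a given label of unknown class with probability

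$$\frac{1-n_j'/b}{M-n'}\in\Big[\frac{1-n'/b}M,\ \frac1{M(1-n'/b)}\Big].\tag{S7}$$

On our event the block's pool labels are distinct, since they come from different classes.

**Part (a).** Let $n_0$ be the number of times in the extended trajectory with level above $v$. An excursion from $0$ passes level $v$ with probability at most $\alpha(\rho p)^v$, and contributes at most $Q$ such times. Thus $n_0$ is stochastically at most $Q\{1+\mathrm{Bin}(2T,\alpha(\rho p)^v)\}$.

The binomial has mean at most $2N/\log^5T$, whereas $b/Q^3$ is at least of order $N/\log^4T\ge\log^2T$. A Chernoff bound gives $\mathbb P(n_0>b/(4Q^2))=o(1/T)$.

On the complementary event, $n'\le n_0+Q\le b/(2Q)$ for large $T$. Under $\mathsf h_v$, each pool label in the block has likelihood exactly $1/M$. Let $Z$ be the number of exposed labels in the block. By (S7), the likelihood ratio of $\mathsf h_Q$ to $\mathsf h_v$ is at most $2(Q+1)^Z$.

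Given all levels, the partition and the outside labels, the block's labels are independent. Each is exposed with probability at most $n_0/b$. The conditional mean of $(Q+1)^Z$ is therefore at most $(1+Qn_0/b)^Q\le e$. Hence

$$\mathbb E[\Pi_t1\{D_t=Q\}]\le C\alpha^{1\{v=0\}}\rho^{Q-v}\,\mathbb P(D_t=Q)+o(1/T),$$

and (S6) gives (a).

**Part (b).** Here $n'\le T+Q+1\le b/(2Q)$ always, for large $T$. Let $i$ be the last position in the block with an exposed label, or $0$ if there is none. The first $i$ labels have the same likelihood under $\mathsf h_Q$ and $\mathsf h_i$. By (S7), the others contribute a ratio of at most $4$. Thus $\Pi_t\le C\rho^{Q-i}$.

For a time $t'$ outside the block and $j\ge1$, we have

$$\mathbb P(D_{t'}=j\mid D_t=Q)\le\rho^j/(1-\rho).$$

For $t'>t$, this holds because reaching $j$ requires $j$ further advances. For $t'\le t-Q$, the conditioning is equivalent to conditioning on $D_{t-Q}=0$, an event of probability at least $1-\rho$.

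It follows that position $j$ is exposed with conditional probability at most $CT\rho^j/b$. Therefore

$$\mathbb E[\Pi_t\mid D_t=Q]\le C\rho^Q+C\sum_{j=1}^Q\frac{T\rho^j}b\,\rho^{Q-j}\le C\rho^Q,$$

and (S6) gives (b). ∎
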